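# Flickering Bandits at the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a flickering multi-armed bandit, the learner moves among $n$ arms along the edges of a randomly evolving graph. Existing guarantees for edge-Markovian graphs assume that the graph is connected, and they explore by a lazy random walk. We ask what deliberate movement achieves when the graph is critical, with mean degree one. If edges disappear at rate $\beta\le n^{-3}$, the optimal time to reach an arm is $\Theta(\log n/\beta)$, whereas the lazy walk needs $\Omega(n^{1/3}/\beta)$. The optimal order is attained by a local policy that waits at the centroid of a tree. It stays inside near-largest components even though these are continually destroyed. The matching lower bound holds even for a learner who sees the whole current graph. We extend the bounds to barely subcritical graphs and derive a separation in regret.

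**Keywords:** Multi-Armed Bandits; Dynamical Percolation; Critical Random Graphs.

## 1. Introduction

A robot surveys a flooded district where few crossings are usable. The district is broken into islands of mutually reachable sites, which slowly merge and split. The robot can tour its island quickly, but most of its time is spent waiting, and it cannot tell which crossing will fail next. Does it matter where it waits?

This is an instance of the Flickering Multi-Armed Bandit (FMAB) of Chakraborty et al. (2026a), in which each pull must be at, or adjacent to, the previous one. For edge-Markovian graphs they assume at least logarithmic mean degree. There is then only one island, and a lazy random walk explores it efficiently.

At mean degree one the picture changes. The largest components have about $n^{2/3}$ vertices and last for about an $n^{-1/3}$ fraction of an edge lifetime. A fixed arm lies in one of them only an $n^{-1/3}$ fraction of the time. The learner cannot influence or foresee the graph. It can, however, choose which side of each edge to be on when that edge fails. We show that this choice is enough to stay in very large components most of the time.

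**Contributions.** At mean degree $1-\varepsilon$, we prove the following bounds on the time to reach an arm, in units of the edge lifetime $1/\beta$.

| | $\varepsilon=0$ | small $\varepsilon\ge0$ |
|---|---|---|
| Centroid policy (Theorem 1) | $O(\log n)$ | $O(\log n+\varepsilon^3n)$ |
| Every policy (Theorem 2) | $\Omega(\log n)$ | $\Omega(\log n+\varepsilon^3n/\log n)$ |
| Lazy walk (Theorem 3) | $\Omega(n^{1/3})$ | $\Omega(n^{1/3}+\varepsilon^2n)$ |

The lazy-walk bound persists as $\beta\to0$, when the walk has ample time to cover every component it enters. Its disadvantage therefore comes from where it stands when edges fail.

**Related work.** Chakraborty et al. (2026b) extend walk-based learning to other graph processes, but require a positive fraction of connected snapshots. Uncontrolled walks on dynamical percolation are studied by Peres et al. (2015) and Hermon and Sousi (2020). The complete graph is treated by Cai et al. (2020) and, in the supercritical case, by Olesker-Taylor and Sousi (2020). Flooding (Clementi et al., 2010) copies a message to both sides of every edge, so it never faces our choice. Basu et al. (2010) compute adaptive single-copy routes in dynamic random graphs. Work on the critical dynamical graph (Roberts and Şengül, 2018; Rossignol, 2021; Fernley et al., 2026) concerns the components themselves. We know of no earlier navigation bound at criticality that improves on the $O(n/\beta)$ obtained by waiting for a direct edge.

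We borrow several tools. The cutting property of uniform trees is classical (Aldous and Pitman, 1998). Second-moment and capacity estimates for the times at which a fixed vertex has a large cluster follow Häggström et al. (1997) and Peres et al. (2009).

## 2. Models and Problem Formulation

The arms are $A=\{1,\dots,n\}$. In round $t$ the learner sees the neighbors of $a_{t-1}$ in a graph $G_t$, and chooses $a_t$ to be one of them or $a_{t-1}$ itself. Each arm has i.i.d. rewards in $[0,1]$ with mean $\mu(a)$, independent of the graphs. The best arm $a^*$ beats every other by at least a known $\Delta>0$. We study the pseudo-regret and the navigation time
$$R(T)=\sum_{t=1}^T\big(\mu(a^*)-\mu(a_t)\big),\qquad \tau_b=\min\{t\ge0:a_t=b\}.$$

**Near-Critical Edge-Markovian Process.** In each round, independently, every absent edge appears with probability $\alpha$ and every present edge disappears with probability $\beta$. The learner knows both parameters. The stationary law $\mathbf P$ is that of $G(n,p)$, where
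$$p=\frac{\alpha}{\alpha+\beta}=\frac{1-\varepsilon}{n},\qquad 0\le\varepsilon\le\varepsilon_0 .$$
Throughout, $\varepsilon_0$ is a small absolute constant, $n$ is sufficiently large, and $c,C$ are positive absolute constants. We write $\mathcal C_t(v)$ for the component of $v$ in $G_t$. The *lazy walk* chooses $a_t$ uniformly among the available arms.

## 3. A Centroid-Based Learning Algorithm

The *centroid policy* makes repeated *attempts* and does not use the identity of its target. The constants $k_0,L,\kappa,\Lambda$ are fixed in Appendix B.

**Burn-in and thinning.** An attempt begins by waiting $\lceil4\log n/\beta\rceil$ rounds. Let $\bar n\le n$ be the largest integer with $\bar\varepsilon:=1-\bar np\ge(2\Lambda\log n/n)^{1/3}$. Choose a uniform set $V$ of $\bar n$ arms containing the current one, label it at random, and ignore all other arms. Put
$$K=\lfloor\kappa\bar\varepsilon^{-2}\rfloor,\qquad t_*=\bar\varepsilon^3\bar n .$$
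The rest of the attempt lasts about $t_*$ edge lifetimes. We describe it first for an *ideal learner*, who sees its component and moves within it instantly in continuous time.

**Held trees.** The learner holds a tree with $k$ vertices, the *core*. It may also hold a tree with $m\le k$ vertices, the *spare*, joined to the core by one *link* edge. If there is no spare, $m=0$. It keeps a set $U$ of *used* vertices, which contains all held vertices. One vertex may be *muted*.

A *cut* is the disappearance of a held edge. After a cut in the core, the learner keeps the larger piece. In a tie it keeps a piece without the muted vertex, deciding by labels if both qualify. Anything no longer attached by held edges is dropped. The learner waits at the centroid of the core, that is, the vertex lying in the kept piece of every core edge.

An *arrival* is the appearance of an edge from an unmuted held vertex to some $y\notin U$. Its *find* is the component of $y$ in the graph induced on $V\setminus U$. Let $j$ be the size of the find. If $j\le K$, the find is added to $U$. If it is also a tree, the following rules apply.

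- **Launch mode.** There is no spare. Put $\ell=\max\{k_0,(k/(LD))^2\}$, with $D$ defined below. If $j\ge16\ell$, the find replaces the core and cruise mode begins.
- **Cruise mode.**
  - (a) If the arrival is at the core and $j>k$, the find becomes the core and the old core becomes the spare.
  - (b) If it is at the core and $m<j\le k$, the find replaces the spare.
  - (c) If it is at the spare and $j>k$, the find becomes the core, with no spare.

After a cut in cruise mode, core and spare swap roles if $m>k$. If then $k<k_0$, the learner returns to launch mode, holding only the unmuted core vertex of least label.

**Episodes.** A find with $j>K$ ends the current *episode* and starts a new one at $y$, in launch mode. The set $U$ is reset to the full component of $y$ in the graph just before the arrival. The core consists of the first $K$ vertices of a breadth-first tree of that component, rooted at $y$. The vertex $y$ becomes the muted vertex.

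The first episode also starts in launch mode. Its core is the current arm, $U$ is that arm's component, and no vertex is muted. In every episode, $D$ is the larger of $\sqrt K$ and the diameter of the initial core. If ever $|U|>\bar\varepsilon\bar n$, the learner *aborts*: it stays put for the rest of the attempt, and we set $k=0$.

**Surveys.** Every $\lceil n^{3/2}\rceil$ rounds, the real learner tours its component depth-first. It compares the map with the previous one, applies the rules above, and walks to the new centroid. If its observations cannot be explained by at most one edge change between tours, it stays put for the rest of the attempt.

**Learning.** Put $s_0=\lceil2\Delta^{-2}\log(4n/\delta)\rceil$. Run the policy on the graphs observed every $s_0$ rounds, staying put in between. As in Chakraborty et al. (2026a), there are two phases.

- **Phase I** runs long enough to visit every arm with probability $1-\delta/4$. It then selects the arm $\hat a^*$ whose first $s_0$ rewards have the best mean.
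- **Phase II** restarts the policy and stops forever on reaching $\hat a^*$.

## 4. Performance Guarantees

### 4.1 Navigation with the Centroid Policy

**Theorem 1 (Navigation Upper Bound).** *Let $\beta\le n^{-3}$ and $H=C(\log n+\varepsilon^3n)/\beta$. From every initial graph and arm, the centroid policy satisfies $\mathbb P(\tau_b>iH)\le e^{-i}$ for every arm $b$ and integer $i\ge1$.*

*Proof (Sketch; see Appendix B).* A core of size $k$ loses a constant fraction of its vertices at rate of order $\sqrt k$. It meets a larger tree at a rate of the same order, so the outcome depends on the constants. We show that $k^{-\theta}(1-m/(8k))$ has negative drift for some $\theta>1/2$. The threshold $1/2$ matters because recovery from size $k$ takes time about $k^{-1/2}$. It follows that $k$ is usually of order $K$. A second-moment argument then shows that the target's component joins the core. ∎

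### 4.2 Lower Bounds

In the next two theorems, $\beta\le1/(4n)$. The graph $G_0\sim\mathbf P$ and the uniform arms $a_0,b$ are independent.

**Theorem 2 (Every Policy).** *Even if the learner knows $b$ and sees all of $G_0,\dots,G_t$ in round $t$, with probability at least $1/2$,*
$$\tau_b>c\,(\log n+\varepsilon^3n/\log n)/\beta .$$

**Theorem 3 (Lazy Walk).** *With probability at least $1/2$, the lazy walk does not enter the component of $b$ during the first $c\,(n^{1/3}+\varepsilon^2n)/\beta$ rounds.*

*Proof (Sketch; see Appendix C).* The target typically waits order $\log n$ lifetimes before its own component first reaches size $n^{1/3}$. Until then it is unlikely to meet any learner. For the lazy walk, the joint law of graph and position is essentially dominated by a constant times the degree-biased stationary law. The walk therefore sees components no larger, in order, than a fixed arm does. ∎

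**Remark (Optimality).** For $\beta\le n^{-3}$, Theorems 1 and 2 match up to constants whenever $\varepsilon^3n=O(\log n)$. Elsewhere they differ by at most a factor $O(\log n)$. The lazy walk is slower by an unbounded factor whenever $\varepsilon\to0$, even if it takes a direct edge to the target when one is offered.

### 4.3 Regret at Criticality

**Corollary 4 (Regret Separation).** *Let $np=1$, $\delta\in(0,1)$ and $s_0\beta\le n^{-3}$. With probability at least $1-\delta$, the algorithm of Section 3 satisfies, for all $T$,*
$$R(T)\le C\,\frac{\log n\,\log(n/\delta)}{\beta}.$$
*Conversely, start as in Section 4.2, with $a^*=b$ and all gaps equal to $\Delta$. Every policy has $\mathbb ER(T)\ge c\Delta\min\{T,\log n/\beta\}$. The two-phase lazy-walk algorithm, with any exploration length, has $\mathbb ER(T)\ge c\Delta\min\{T,n^{1/3}/\beta\}$.*

*Proof.* The graphs observed every $s_0$ rounds are edge-Markovian, with the same $p$ and with disappearance probability in $[s_0\beta/2,s_0\beta]$. By Theorem 1 and a union bound, $C\log n\log(n/\delta)/\beta$ rounds suffice to visit every arm with probability $1-\delta/4$. This applies to both phases. By Hoeffding's inequality, all estimates have error below $\Delta/2$ with probability $1-\delta/2$.

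The lower bounds follow from Theorems 2 and 3, since each round before $\tau_b$ costs $\Delta$. The lazy-walk algorithm follows a stopped lazy walk, so Theorem 3 applies to it. ∎

## 5. Conclusion

At the percolation threshold, choosing where to wait reduces navigation from polynomially many edge lifetimes to the optimal $\Theta(\log n)$. Two gaps remain. The upper bound assumes $\beta\le n^{-3}$, which is used only to let surveys keep up with the graph, while the lower bounds need just $\beta\le1/(4n)$. Also, logarithmic factors separate the navigation bounds away from criticality, and the regret bounds for fixed $\Delta$.

## Appendix A. Model, Notation and Graph Dynamics

### A.1 Continuous Time

Let $\Gamma_s$ be the process in which edges disappear at rate $1$ and appear at rate $r=p/(1-p)$. Define $h$ by $1-e^{-h/(1-p)}=\alpha+\beta$. Then $h\asymp\beta$, and we may take $G_t=\Gamma_{th}$.

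In stationarity, a set $\mathcal B$ of graphs is entered as often as it is left, and the total jump rate is at most $n^2$. Hence
$$\mathbb P(\Gamma_s\in\mathcal B\text{ for some }s\le t)\le(1+n^2t)\,\mathbf P(\mathcal B).\tag{1}$$

### A.2 Components and Uniform Trees

Put $q_j=j^{j-1}e^{-j}/j!\sim(2\pi)^{-1/2}j^{-3/2}$.

**Lemma 5 (Component Estimates).** *In $G(n',p)$ with $n'\le n$, let $\mathcal C$ be the component of a fixed vertex, $\rho$ the largest distance from that vertex within $\mathcal C$, and $\mathcal C_{\max}$ a largest component.*

1. $\mathbb P(|\mathcal C|\ge j)\le Cj^{-1/2}e^{-\varepsilon^2j/2}$.
2. $\mathbb E|\mathcal C|\le C\min\{n^{1/3},\varepsilon^{-1}\}$, $\ \mathbb E|\mathcal C|^3\le C\varepsilon^{-5}$, *and* $\mathbb E|\mathcal C_{\max}|\le C\min\{n^{2/3},\varepsilon^{-2}\log n\}$.
3. $\mathbb P(\rho\ge j)\le Cj^{-1}e^{-\varepsilon j/2}$.
4. *If $\varepsilon^3n\ge1$, $n'\ge(1-\varepsilon)n$ and $j\le\varepsilon^{-2}$, then $\mathcal C$ is a tree of size $j$ with probability $q_je^{O(\varepsilon+j\varepsilon^2)}$.*

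*Proof.* Breadth-first exploration is dominated by a branching process with $\mathrm{Bin}(n,p)$ offspring. Its total size equals $j$ with probability
$$j^{-1}\,\mathbb P(\mathrm{Bin}(nj,p)=j-1)\le Cj^{-3/2}\big((1-\varepsilon)e^{\varepsilon}\big)^j.$$
This gives part 1, and hence the $\varepsilon$-dependent bounds in part 2.

The other bounds in part 2 follow from part 1, monotonicity, and Theorem 1 of Nachmias and Peres (2010). That theorem states that in $G(n,1/n)$, for $n>1000$ and $x>8$,
$$\mathbb P(|\mathcal C|>xn^{2/3})\le4n^{-1/3}e^{-x^2(x-4)/32},\qquad \mathbb P(|\mathcal C_{\max}|>xn^{2/3})\le\tfrac4xe^{-x^2(x-4)/32}.$$

The probability $u_j$ that the branching process reaches generation $j$ obeys
$$u_{j+1}=1-(1-pu_j)^n\le\min\{u_j-u_j^2/4,\ (1-\varepsilon)u_j\}.$$
Using the first bound for $j/2$ generations and then the second gives part 3.

For part 4, Cayley's formula gives the probability as $\binom{n'-1}{j-1}j^{j-2}p^{j-1}(1-p)^{j(n'-j)+\binom j2-j+1}$. With $\lambda=n'p\in[1-2\varepsilon,1]$, the logarithm of its ratio to $q_j$ is
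$$j(1-\lambda+\log\lambda)-\log\lambda-\frac{(1-\lambda)j^2}{2n'}+O\Big(\frac jn+\frac{j^3}{n^2}\Big).$$
This is $O(\varepsilon+j\varepsilon^2)$ because $j/n\le\varepsilon$. ∎

**Lemma 6 (Cutting a Uniform Tree).** *In a uniform labelled tree on $k$ vertices, the expected number of $i$-sets that form one side of an edge is $w_{k,i}=kq_iq_{k-i}/q_k$. Deleting a uniform edge leaves independent uniform trees, given their vertex sets.*

*Proof.* A tree in which a given $i$-set is one side of an edge consists of a tree on that set, a tree on its complement, and a joining edge. There are $i^{i-1}(k-i)^{k-i-1}$ such triples. This product structure gives the second claim. Multiplying the count by $\binom ki/k^{k-2}$ gives the first. ∎

## Appendix B. Navigation Analysis: The Centroid Policy

Until the last step of Section B.5, we work inside $V$ and write $n,\varepsilon$ for $\bar n,\bar\varepsilon$. Thus $\varepsilon\le\varepsilon_0$ and $t_*=\varepsilon^3n\ge\Lambda\log n$. We take $\Gamma_0\sim\mathbf P$ and follow the ideal learner, whose core has size $k_s$ at time $s$.

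The constants are chosen in the following order: $\theta_0,\xi,k_0,L$ in Lemma 8, then $\kappa,\varepsilon_0$ in Lemma 7, and finally $\Lambda$ in Lemma 9.

### B.1 The Law of an Episode

If the component of $y$ in a graph $G$ has more than $K$ vertices, the *episode from $(G,y)$* is the one started at $y$ with the graph process started at $G$. Call an episode *stationary* if it is the first episode, or the episode from $(G,y)$ with $y$ fixed and $G\sim\mathbf P$ conditioned on this size requirement.

We analyze a stationary episode in a coarse filtration. It records:

- the initial component, with its edges;
- the times of cuts, which held tree or link was cut, and the resulting vertex sets;
- the times and edges of arrivals, the vertex sets of finds, and whether the finds are trees.

It does not record the edges inside finds. The mode, $k$, $m$ and $U$ are adapted to it.

**Lemma 7 (Conditional Law).** *Fix $\xi\in(0,1/2)$, and let $\kappa,\varepsilon_0$ be small enough. During a stationary episode, the following hold given the recorded history.*

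1. *The graph on $V\setminus U$ is Erdős–Rényi with parameter $p$, and has no edge to an unmuted held vertex.*
2. *In cruise mode, core and spare are uniform trees on their vertex sets, independent of each other and of that graph.*
3. *At each unmuted held vertex, tree finds of size $j\le K$ arrive at rate between $(1-\xi)q_j$ and $(1+\xi)q_j$. Finds larger than $K$ arrive at rate at least $(1-\xi)\sum_{j>K}q_j$.*

*Proof.* Parts 1 and 2 hold initially. The total rates of core cuts, spare cuts, link cuts and arrivals depend only on recorded data. Waiting therefore reveals nothing, and the graph on $V\setminus U$ remains stationary.

Cuts preserve parts 1 and 2 by Lemma 6. At an arrival, condition on the vertex set of the find and on whether it is a tree. The remaining unused graph is then an independent Erdős–Rényi graph with no edge to the find, and a tree find is uniform. This proves parts 1 and 2 by induction.

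Each unmuted held vertex has arrival rate $r(n-|U|)=1+O(\varepsilon)$. Apply Lemma 5(4) for $j\le\sqrt\kappa\,\varepsilon^{-2}$, where its relative error is $O(\varepsilon+\sqrt\kappa)$. Larger $j$ account for an $O(\kappa^{1/4})$ fraction of $\sum_{j>K}q_j$. This proves part 3. ∎

### B.2 The Drift Inequality

For $\theta\in[1/2,1]$, define the potential
$$F=\tfrac12\ell^{-\theta}\ \text{ in launch mode},\qquad F=k^{-\theta}\Big(1-\frac m{8k}\Big)\ \text{ in cruise mode}.$$
Set $F=0$ once the episode ends or aborts.

**Lemma 8 (Negative Drift).** *There are $\theta_0\in(1/2,1]$ and choices of $\xi,k_0,L$ such that, for every $\theta\in[1/2,\theta_0]$, the drift of $F$ in a stationary episode is at most $-ck^{1/2-\theta}$.*

*Proof.* **Step 1. Launch mode.** By the tie rule, at least $k/2$ core vertices are unmuted. By Lemma 7(3), an adoption or the end of the episode occurs at rate at least $c_0k/\sqrt\ell$, for a numerical constant $c_0$. Either event lowers $F$ to at most $(16\ell)^{-\theta}\le F/2$.

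If $\ell=k_0$, cuts do not change $F$. Otherwise $k/\sqrt\ell=LD$. A cut that removes $i\le k/2$ vertices multiplies $F$ by at most $(1-i/k)^{-2}\le1+6i/k$. The sum of $i$ over all core edges is the sum of distances to the centroid, which is at most $kD$. So cuts contribute at most $6DF$ to the drift.

Take $L\ge\max\{1,24/c_0\}$. In both cases the drift is at most $-c_0kF/(4\sqrt\ell)$. Since $D^2\ge K\ge k$, we have $\ell\le k_0k$, and the claim follows.

**Step 2. Cuts in cruise mode.** Here $k\ge k_0$. Put $x=m/k$, and measure drifts in units of $k^{1/2-\theta}/\sqrt{2\pi}$. In Steps 2 and 3 we replace sums by integrals using Stirling's formula. The errors tend to zero as $k_0\to\infty$ and $\xi\to0$, uniformly in $x$ and $\theta$.

A return to launch mode only lowers $F$, since $\frac12k_0^{-\theta}\le\frac78k^{-\theta}$ for $k<k_0$. Link cuts and ties have total rate $O(1)$, so they contribute $O(k^{-1/2})$ units.

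A core cut leaves $k'=k-i>k/2$ vertices at rate $w_{k,i}$. By symmetry, it retains the link with probability $k'/k$. In that case the new potential is at most $(k')^{-\theta}(1-m/(8k'))$, even after a swap. To check this, put $v=m/k'\in[1,2]$. It suffices that
$$v^{-1/2}-\tfrac18v^{-3/2}+\tfrac18v\le1 .$$
The left side is convex on $[1,2]$, equals $1$ at $v=1$, and is below $0.92$ at $v=2$.

The mean potential after the cut is therefore at most $(k')^{-\theta}(1-x/8)$. So core cuts contribute at most $I_\theta(1-x/8)$, where
$$I_\theta=\int_0^{1/2}u^{-3/2}(1-u)^{-3/2}\big((1-u)^{-\theta}-1\big)\,du .$$

The spare loses $i$ vertices at rate $w_{m,i}(m-i)/m$, which raises $F$ by $ik^{-1-\theta}/8$. These cuts contribute
$$\frac{x^{3/2}}8\int_0^1\frac{du}{\sqrt{u(1-u)}}=\frac\pi8x^{3/2}.$$

**Step 3. Arrivals in cruise mode.** Ending the episode sets $F=0$, which is at least as good as any adoption. Rules (a)–(c) change $F$ by at most $k^{-\theta}\min\{1,j/k\}$ in absolute value. By Lemma 7(3), we may therefore bound the drift by applying these rules to all $j\ge1$, at rate $q_j$ per held vertex. The error is $O(\xi+1/k)$ units, including the effect of the muted vertex. The three rules contribute
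$$\begin{aligned}
\text{(a)}\quad&\int_1^\infty\Big[u^{-\theta}\Big(1-\frac1{8u}\Big)-1+\frac x8\Big]\frac{du}{u^{3/2}}=\frac1{\theta+1/2}-\frac1{8(\theta+3/2)}-2+\frac x4,\\
\text{(b)}\quad&-\frac18\int_x^1(u-x)\frac{du}{u^{3/2}}=-\frac14(1-\sqrt x)^2,\\
\text{(c)}\quad&x\int_1^\infty\Big[u^{-\theta}-1+\frac x8\Big]\frac{du}{u^{3/2}}=x\Big(\frac1{\theta+1/2}-2+\frac x4\Big).
\end{aligned}$$

**Step 4. The sign of the total.** Let $\Psi_\theta(x)$ be the sum of the five contributions in Steps 2 and 3. At $\theta=1/2$, the integrand of $I_\theta$ has antiderivative
$$-\frac2{\sqrt u}+\frac{\sqrt u}{1-u}+3\operatorname{artanh}\sqrt u+\frac{2(1-2u)}{\sqrt{u(1-u)}}.$$
Hence $I_{1/2}=3\log(1+\sqrt2)-\sqrt2<1.23$. With $z=\sqrt x$, this gives
$$8\Psi_{1/2}(x)\le Q(z):=-0.66+4z-9.23z^2+\pi z^3+2z^4 .$$

On $[0,\frac12]$, we have $Q(z)\le-0.66+4z-7.15z^2<-0.1$. On $[\frac12,1]$, the function $Q(z)/z^2$ has second derivative $4+(8z-3.96)z^{-4}>0$ and is below $-0.7$ at both endpoints. So $Q<-0.1$ there too.

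Thus $\Psi_{1/2}\le-1/80$ on $[0,1]$. By uniform continuity, there is $\theta_0>1/2$ with $\Psi_\theta\le-1/100$ for all $\theta\in[1/2,\theta_0]$. Choose $k_0$ and $\xi$ so that the errors total less than $1/200$. ∎

By Dynkin's formula, every stationary episode now satisfies
$$\mathbb E\int_{\text{episode}}k_s^{1/2-\theta}\,ds\le C\,\mathbb EF_{\mathrm{start}},\qquad\theta\in[1/2,\theta_0].\tag{2}$$

### B.3 Time Spent with a Small Core

Later episodes are not stationary, because the learner's past biases the graph. We handle this by bounding the rate at which they can start.

**Lemma 9 (Occupation Bound).** *For large enough $\Lambda$ and every $\eta\in(0,1)$,*
$$\frac1{t_*}\int_0^{t_*}\mathbb P(k_s<\eta K)\,ds\le C\eta^{\theta_0-1/2}+o(1).$$

*Proof.* Put $\theta=\theta_0$. For the episode from $(G,y)$, let $J(G,y)$ be the expectation of $\int k_s^{1/2-\theta}ds$, and let $f(G,y)$ be the abort probability. Set both to zero if the component of $y$ has at most $K$ vertices.

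**Step 1. Cost of a stationary episode.** Initially $F\le(LD/K)^{2\theta}$ and $D\le\sqrt K+2\rho$. By Lemma 5(1) and (3),
$$\mathbb E[D^{2\theta};|\mathcal C|>K]\le CK^{\theta-1/2}+C\sum_{j\ge1}j^{2\theta-2}e^{-\varepsilon j/2}\le CK^{\theta-1/2}.$$
So (2) gives $\mathbb E_{\mathbf P}J(G,y)\le CK^{-1/2-\theta}$. Applying (2) with exponent $1/2$ shows that the first episode has expected duration at most $C$.

**Step 2. Aborts.** By Lemmas 7 and 5(1), the size $j$ of each find conditionally satisfies $\mathbb P(j>K)\ge cK^{-1/2}$ and $\mathbb E[j;j\le K]\le C\sqrt K$. For a small constant $\gamma>0$, it follows that
$$\mathbb E[e^{\gamma j/K};j\le K]\le1-cK^{-1/2}+C\gamma K^{-1/2}\le1.$$
Thus $e^{\gamma|U|/K}$, set to zero at a find larger than $K$, is a supermartingale. So $U$ grows by more than $\varepsilon n/2$ with probability at most $e^{-\gamma\varepsilon n/(2K)}\le e^{-c\varepsilon^3n}$.

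By Lemma 5(1), the initial component exceeds $\varepsilon n/2$ with $\mathbf P$-probability at most $Ce^{-c\varepsilon^3n}$. For large $\Lambda$, both $\mathbb E_{\mathbf P}f(G,y)$ and the abort probability of the first episode are therefore at most $n^{-4}$.

**Step 3. Summing over episodes.** Now use the full filtration of $\Gamma$. Suppose that an episode starts at $y$ at time $s$, triggered by a new edge $e$. Since $y$ is both used and muted, the new episode never consults $e$. Edges evolve independently, so its conditional law is exactly that of the episode from $(\Gamma_{s-},y)$.

At most $2K$ vertices are held at any time. Episodes therefore start at a given $y$ with intensity at most $2Kr$. For $\phi=J$ or $\phi=f$, the compensation formula and the stationarity of $\Gamma$ give
$$\mathbb E\sum_{\text{restarts }(s,y),\ s\le t_*}\phi(\Gamma_{s-},y)\le2Kr\,t_*\sum_y\mathbb E_{\mathbf P}\,\phi(G,y).$$
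With $\phi=f$, this shows that an abort before $t_*$ has probability $o(1)$. With $\phi=J$, the right side is at most $Ct_*K^{1/2-\theta}$.

Finally, $\mathbf 1\{k<\eta K\}\le(\eta K)^{\theta-1/2}k^{1/2-\theta}$ for $k\ge1$. Adding the first episode, whose expected duration is $O(1)=o(t_*)$, proves the lemma. ∎

### B.4 Meeting the Target

**Lemma 10 (Meeting Probability).** *An independent uniform vertex $b$ belongs to the ideal learner's component at some time $s\le t_*$ with probability at least $c$.*

*Proof.* **Step 1. First moment.** Let $N_s$ count the vertices within distance $d=\lceil C_1/\varepsilon\rceil$ of $b$ in $\Gamma_s$. Lemma 5(4) gives $\mathbb E|\mathcal C|\ge c/\varepsilon$. Counting paths shows that, on average, at most $e^{-C_1}/\varepsilon$ vertices of $\mathcal C$ lie farther away. For large $C_1$, therefore, $\mathbb EN_s\ge c_1/\varepsilon$.

Let $X_s$ be the average over $v$ of the size of the component of $v$ in $\Gamma_s$. Separating pairs of vertices in the same component from pairs in different components gives
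$$\mathbb EX_s^2\le\mathbb E|\mathcal C|^3/n+(\mathbb E|\mathcal C|)^2\le C\varepsilon^{-2}.$$
Since $b$ is independent of the learner,
$$\mathbb E[N_s;k_s<\eta K]\le\mathbb E[X_s;k_s<\eta K]\le C\varepsilon^{-1}\,\mathbb P(k_s<\eta K)^{1/2}.$$
Put $Y=\int_0^{t_*}N_s\mathbf 1\{k_s\ge\eta K\}\,ds$. By Lemma 9 and Cauchy–Schwarz, a small constant $\eta$ gives $\mathbb EY\ge c_1t_*/(2\varepsilon)$.

**Step 2. Second moment.** Bound $N_s$ by the number of self-avoiding paths from $b$ of length at most $d$. The expected number of these paths is at most $d+1$.

Condition on one such path $P$ being present in $\Gamma_0$. The edges of $\Gamma_s$ are then independent, with probability $p$ off $P$ and at most $p+e^{-s}$ on $P$. Expand the product along a second path, calling an edge *inherited* if it takes the factor $e^{-s}$. Put $g(s)=\sum_{i=0}^de^{-is}$. The second path decomposes as follows.

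- It begins with a possibly empty inherited run, of total weight at most $g(s)$.
- It continues with any number of blocks, each a non-inherited run ending on $P$ followed by an inherited run. A block has total weight at most $\frac{d(d+1)}n\cdot2d\le\frac12$, since $\varepsilon^3n\to\infty$.
- It ends with a possibly empty non-inherited run, of total weight at most $d+1$.

Hence $\mathbb EN_0N_s\le2(d+1)^2g(s)$, and
$$\mathbb EY^2\le4(d+1)^2\,t_*(t_*+1+\log d)\le Ct_*^2\varepsilon^{-2}.$$
The last inequality uses $t_*\ge\Lambda\log n$. By the Paley–Zygmund inequality, $Y\ge c_1t_*/(4\varepsilon)$ with probability at least a constant $c_2$.

**Step 3. Merging.** Let $\sigma$ be the first time that $b$ is in the learner's component. Before $\sigma$, its intensity is at least $rk_sN_s$. On the event $\{\sigma>t_*,\ Y\ge c_1t_*/(4\varepsilon)\}$, the integrated intensity is at least $r\eta Kc_1t_*/(4\varepsilon)\ge c_3$. Therefore
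$$\mathbb P(\sigma\le t_*)\ge c_3\big(c_2-\mathbb P(\sigma\le t_*)\big),$$
which proves the lemma. ∎

### B.5 Proof of Theorem 1

**Step 1. Surveys reproduce the ideal learner.** After burn-in, run the attempt for $\lceil(t_*+1)/h\rceil$ rounds. By (1), Lemma 5(1) and a binomial tail bound, with probability $1-o(1)$ the following hold throughout: components have at most $M=C\varepsilon^{-2}\log n$ vertices, and degrees are at most $\log n$.

Call an edge change *relevant* if it touches the ideal learner's component. While the two bounds hold, relevant changes occur at rate at most $\nu=3M\log n$. A tour and the walk to the new centroid take at most $4M$ rounds. Let $\Pi\asymp n^{3/2}$ be the survey period. The probability that a relevant change falls in these rounds, or that some period contains two relevant changes, is at most
$$o(1)+Ct_*\big(\nu M/\Pi+\nu^2h\Pi\big)=o(1).$$
Here we used $M^2t_*\le Cn^{4/3}\log^2n$ and $h\le Cn^{-3}$.

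Outside this event, induction over periods shows that the two learners occupy the same vertex at every relevant change. The next tour maps the new component and identifies the changed edge. This determines the ideal update, because the find and any new initial component lie inside the mapped component. So the real learner visits every vertex that belongs to the ideal learner's component by time $t_*$.

**Step 2. Repeating attempts.** Return to the original $n$ and $\varepsilon$. We have $\bar n\ge n/2$ and $t_*\le C(\log n+\varepsilon^3n)$. An attempt thus lasts at most $C(\log n+\varepsilon^3n)/\beta$ rounds.

Given any past, burn-in brings the graph within total variation distance $n^2e^{-4\log n}=n^{-2}$ of $\mathbf P$. The random choice and labelling of $V$ make all arms other than the current one symmetric under $\mathbf P$. By Lemma 10 and Step 1, each attempt therefore visits any given arm with conditional probability at least $c$. Iterating proves the theorem. ∎

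## Appendix C. Intrinsic Hardness of Navigation Near Criticality

Here $n$ and $\varepsilon$ are the original parameters, and $\chi=\mathbb E_{\mathbf P}|\mathcal C|$. Note that $\alpha\le2\beta/n$ and $\alpha n^2\le1/2$. Let $\sigma\le\tau_b$ be the first round with $a_t\in\mathcal C_t(b)$. Then $\mathbb P(\sigma=0)=\chi/n=o(1)$.

### C.1 Proof of Theorem 2

**Step 1. The merging rate.** Condition on the history through round $t<\sigma$. For $\sigma=t+1$, new edges must join $\mathcal C_t(a_t)$ to $\mathcal C_t(b)$, through a chain of some number $i\ge0$ of other components. This has probability at most
$$\alpha|\mathcal C_t(a_t)|\,|\mathcal C_t(b)|\sum_{i\ge0}(\alpha n^2)^i\le2\alpha|\mathcal C_t(a_t)|\,|\mathcal C_t(b)|.$$
Bound $|\mathcal C_t(a_t)|$ by the largest component outside $\mathcal C_t(b)$. Given $\mathcal C_t(b)$, the rest of $G_t$ is a smaller Erdős–Rényi graph. So for every threshold $B$,
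$$\mathbb P(\sigma\le T)\le o(1)+\mathbb P\Big(\max_{t\le T}|\mathcal C_t(b)|>B\Big)+2\alpha T\,\mathbb E\big[|\mathcal C|;|\mathcal C|\le B\big]\,\mathbb E|\mathcal C_{\max}|.\tag{3}$$

**Step 2. The subcritical term.** Take $B=n$. The middle term of (3) vanishes. By Lemma 5(2), the last is at most $C\beta T\log n/(\varepsilon^3n)$. This gives the bound $c\varepsilon^3n/(\beta\log n)$.

**Step 3. The logarithmic term.** Take $B=n^{1/3}$. By Lemma 5, the last term of (3) is at most $C\beta Tn^{-1/6}$.

For the middle term we use the maximal inequality of Kipnis and Varadhan (1986). For a stationary reversible chain with Dirichlet form $\mathcal E$, and any function $\varphi$ of its state,
$$\mathbb P\Big(\sup_{s\le t}|\varphi(\Gamma_s)|\ge1\Big)\le e\sqrt{\mathbb E\varphi^2+t\,\mathcal E(\varphi,\varphi)}.$$
Let $\varphi=\min\{1,\log|\mathcal C(b)|/\log B\}$. By Lemma 5(1), $\mathbb E\varphi^2\le C/\log^2B$.

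Given $\mathcal C(b)$, of size $k<B$, the size $Z$ of the component of any outside vertex satisfies $\mathbb P(Z\ge j)\le Cj^{-1/2}$. Hence $\mathbb E\log^2(1+Z/k)\le Ck^{-1/2}$. At most $kn$ absent edges leave $\mathcal C(b)$, so
$$\mathcal E(\varphi,\varphi)=r\,\mathbb E\sum_{e\notin G}\big(\varphi(G+e)-\varphi(G)\big)^2\le\frac{C\,\mathbb E[|\mathcal C|^{1/2};|\mathcal C|<B]}{\log^2B}\le\frac C{\log B}.$$
With $t=hT$ and $T=c\log n/\beta$, the middle term of (3) is at most $C\sqrt c+o(1)$. Taking $c$ small, and then the larger of the bounds from Steps 2 and 3, proves the theorem. ∎

### C.2 Proof of Theorem 3

Let $\mathcal I_t$ be the event that each of $G_0,\dots,G_t$ has at least $n/4$ isolated vertices. Under $\mathbf P$, the mean number of isolated vertices is at least $n/e$. Its edge-exposure martingale has increments at most $2$ and total conditional variance at most $2n$. Freedman's inequality and (1) give $\mathbb P(\mathcal I_T^c)\le(1+n^2hT)e^{-cn}=o(1)$ for $T\le n/\beta$.

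**Step 1. The walk sees a typical graph.** Write $d_G(v)$ for the degree of $v$. We claim that
$$\mathbb P(G_t=G,\ a_t=v,\ \mathcal I_t)\le\frac4n\,\mathbf P(G)\,\big(d_G(v)+1\big).\tag{4}$$
This holds at $t=0$. Assume it at $t$, and put $\psi(G,v)=\mathbb P(G_{t+1}=G,\ a_t=v,\ \mathcal I_{t+1})$. Reversibility of the graph chain gives
$$\psi(G,v)\le\frac4n\,\mathbf P(G)\Big(1+d_G(v)+(\alpha+\beta)\big((n-1)p-d_G(v)\big)\Big).$$
If $d_G(v)\ge1$, this is at most the right side of (4), because $np\le1$.

If $d_G(v)=0$, use symmetry instead. Exchanging two isolated vertices fixes $G$, and the law of the process is invariant under relabelling. So $\psi(G,\cdot)$ is constant on isolated vertices. It vanishes unless there are at least $n/4$ of them, and hence $\psi(G,v)\le4\mathbf P(G)/n$.

A lazy step on $G$ preserves the measure $d_G(\cdot)+1$. This proves (4) at $t+1$.

**Step 2. The discovery rate.** Fix $v$. A vertex of $\mathcal C_1(v)\setminus\mathcal C_0(v)$ is reached by a new edge leaving $\mathcal C_0(v)$, followed by a path in $G_1$ outside $\mathcal C_0(v)$. Therefore
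$$\mathbb E\big[|\mathcal C_1(v)\setminus\mathcal C_0(v)|\ \big|\ \mathcal C_0(v)\text{ and its edges}\big]\le n\alpha\chi\,|\mathcal C_0(v)|.$$
Conditioning on each possible edge at $v$ gives $\mathbb E[(d_{G_0}(v)+1)|\mathcal C_0(v)|]\le\chi+2np\chi\le3\chi$. Combining these with (4),
$$\mathbb E\big[|\mathcal C_{t+1}(a_t)\setminus\mathcal C_t(a_t)|;\ \mathcal I_t\big]\le12\,n\alpha\chi^2 .$$
Since $b$ is uniform and independent of the walk,
$$\mathbb P(\sigma\le T)\le o(1)+24\,\beta T\chi^2/n .$$
By Lemma 5(2), $n/\chi^2\ge c(n^{1/3}+\varepsilon^2n)$, and the theorem follows. ∎
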